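\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Polyhedral approximation and the instance-wise sample complexity of sample average approximation in stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Under weak linear regularity, the stochastic proximal point (SPP) scheme converges at a rate that depends on neither the dimension nor the shape of the optimal set. Minimizing the average of the sampled components, known as sample average approximation (SAA), may instead need a sample size that grows with the dimension $n$. We show that this growth is governed, instance by instance, by $\ln m$, where $m$ is the least number of facets of a polyhedron that contains the nearly optimal points and excludes the bad ones.

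We prove two results of this kind. The first concerns smooth convex components that are constant on the optimal set and whose mean grows quadratically, with all constants normalized. For \emph{every} optimal set $X$ of diameter at most one lying in a hyperplane, the worst-case sample size for accuracy $R$ is $\inf_s\{s^{-2}+\ln m_X(s,R)\}$, up to a factor $\mathcal O(\ln n)$ and a factor two in $R$. Here $m_X(s,R)$ counts the facets needed between the $s$- and $R$-neighborhoods of $X$. At fixed accuracy and up to logarithms, this is $\sqrt n$ for a cube and $n$ for a ball. The upper bound extends, with extra terms, to weakly linearly regular models with a compact optimal set. The second result assumes no regularity. For \emph{every} Lipschitz convex function on a compact convex domain, the sample size needed by Lipschitz models whose mean is uniformly close to it lies between two such quantities $\ln m$, up to $\ln n$ and dimension-free accuracy terms.
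\end{abstract}

\noindent\textbf{Keywords:} Stochastic proximal point, sample average approximation, linear regularity, quadratic growth, polyhedral approximation, sample complexity

\section{Introduction}

A convex feasibility problem asks for a point of $X=\bigcap_{\xi\in\Omega}X_\xi$, where the sets $X_\xi\subseteq\rset^n$ are closed and convex. The family is linearly regular if
\begin{equation}\label{linreg}
\sigma_X\dist_X^2(x)\le \E[\dist^2_{X_\xi}(x)]\qquad\forall x\in\rset^n,
\end{equation}
and in that case random projections converge linearly \cite{Ned10,NRP19}. P\u atra\c scu \cite{Pat19} carried this picture over to the general model
\begin{equation}\label{problem}
F^*=\min_{x\in\rset^n}\;F(x)\quad\big(:=\E[F(x;\xi)]\big)
\end{equation}
with convex components. Under his weak linear regularity condition, the SPP iteration
\[
x^{k+1}=\arg\min_z\;F(z;\xi_k)+\frac1{2\mu_k}\norm{z-x^k}^2
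\]
has expected squared distance $\mathcal O(1/k)$ to the optimal set $X^*$, whatever the dimension and the shape of $X^*$.

That guarantee uses a new sample at each step. In applications one often draws $N$ independent samples once and hands the finite sum
\begin{equation}\label{saa}
\min_{x\in\rset^n}\;F^N(x)\quad\Big(:=\frac1N\sum_{i=1}^NF(x;\xi_i)\Big)
\end{equation}
to a solver, for instance SPP with many passes. This is SAA, also called empirical risk minimization. Regularity is a property of the expectation, and $F^N$ can be flat in directions where $F$ grows. This leads to the following questions:

\medskip
\noindent\emph{How many samples does the finite model need in order to inherit the growth of the expected cost? Which feature of the optimal set, or of the cost, sets this number?}
\medskip

\noindent We answer both through the number of facets needed to separate two sets. Our contributions are:

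\smallskip
\noindent $(i)$ For weakly linearly regular models with a compact optimal set, we prove a sample size bound in which the dimension enters only through $\ln m_{X^*}(s,R)$ (Theorem \ref{th_upper}). Here $m_X(s,R)$ is the least number of facets of a polyhedron lying between the $s$- and the $R$-neighborhood of $X$. The components may be nonsmooth or extended-valued.

\smallskip
\noindent $(ii)$ We prove a converse for every compact convex $X\subset\rset^n$ (Theorem \ref{th_lower}). Consider smooth, quadratically growing models with normalized constants and optimal set $\{0\}\times X$, whose components are constant on that set. For $\operatorname{diam}X\le1$ and $R\le 1$, the worst-case sample size $N_X(R)$ for accuracy $R$ satisfies
\[
\frac{c\,P_X(R)}{\ln 2n}\le N_X(R)\le C\,P_X(R/2),\qquad P_X(R):=\inf_{0<s<R}\Big\{\frac1{s^2}+\ln m_X(s,R)\Big\}.
\]
For fixed $R$ and up to logarithms, this gives $\sqrt n+d$ for a $d$-dimensional ball and $\sqrt n$ for the $n$-dimensional cube. Thus neither the dimension nor the order of the metric entropy of the optimal set determines the answer.

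\smallskip
\noindent $(iii)$ The same principle holds without regularity (Corollary \ref{cor_lip}). Let $f$ be any $1$-Lipschitz convex function on a compact convex domain of diameter at most one. Let $m_f(t,\varepsilon)$ be the number of facets needed to separate its $t$-optimal points from those with gap at least $\varepsilon>3t$. Over all models with $1$-Lipschitz components and mean within $t$ of $f$, the worst-case sample size for accuracy $\varepsilon$ satisfies
\[
\frac{c\,\ln m_f(t,\varepsilon)}{\ln(2n/t)}\le N_f(t,\varepsilon)\le C\Big(\frac{\ln m_f(3t,\varepsilon)}{t}+\frac1{t^2}\Big).
\]

\smallskip
\noindent $(iv)$ The failure of SAA can be invisible to SPP. We build models on which, with high probability, SPP reproduces the deterministic proximal point iterates exactly, while \eqref{saa} has a bad approximate solution (Theorem \ref{th_lip_lower}).

\subsection{Related work}

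Shalev-Shwartz et al.\ \cite{SSSS09} showed that SAA can fail in high dimension on problems that stochastic approximation solves. Feldman \cite{Fel16} proved a lower bound $\Omega(n/\varepsilon+1/\varepsilon^2)$ for Lipschitz components on the unit ball, and Carmon, Livni and Yehudayoff \cite{CLY23} matched it up to a logarithm. Burla and Livni \cite{BL26} gave examples in linear dimension whose unique empirical minimizer overfits. These results describe the worst objective in the class. Ours apply to each objective separately, and Theorem \ref{th_lip_upper} contains the Euclidean bound of \cite{CLY23}.

Under growth conditions, Zhang, Yang and Jin \cite{ZYJ17} obtain fast rates for smooth components with a strongly convex mean. For general components, their dimension-free rate needs $N$ to exceed $n$ times the condition number. The bounds of \cite{LZZJY18,OT23} allow more general growth and involve the dimension or a metric entropy. Bounds free of entropy are known for strongly convex components and for regularized models \cite{SSSS09,LT24}. Exponential convergence for sharp or piecewise linear programs goes back to \cite{SH00}. We are not aware of an earlier lower bound that applies to an arbitrary prescribed optimal set or objective.

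Several of our tools are borrowed. Centering the components at a minimizer and exploiting their nonnegativity is the main device of \cite{CLY23}. Lemma \ref{lem_spp} combines the proximal inequality used in \cite{Pat19} with an online-to-batch argument \cite{CCG04}; entropy-free bounds on SAA optimal \emph{values} appear in \cite{GJN17}. Feldman's construction penalizes a random subset of a packing of the sphere, and Lemma \ref{lem_spikes} provides a substitute for that packing around any convex body. Its proof uses the link between polytope separation and $\epsilon$-nets \cite{Cla93,BG95} and a sample compression argument \cite{LW86}.

\medskip
\noindent\textbf{Notations.} The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices, and $\ball$ is the closed unit ball. For a closed convex set $X$ we write $\pi_X$, $\dist_X$ and $\mathbb I_X$ for the projection, distance and indicator function. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

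\subsection{Problem formulation}

The components $F(\cdot;\xi):\rset^n\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and form a normal integrand on a complete probability space. A point $x$ is a \emph{$\tau$-solution} of \eqref{saa} if $F^N(x)\le\inf F^N+\tau$. An \emph{exact solution} is a $0$-solution.

\begin{assumption}\label{as_basic}
The optimal set $X^*$ is nonempty and compact. For some $x^*\in X^*$, the function $F(x^*;\cdot)$ is integrable and there is a measurable selection $g(\xi)\in\partial F(x^*;\xi)$ with $\E[g(\xi)]=0$ and $\mathcal S:=\E[\norm{g(\xi)}^2]<\infty$.
\end{assumption}

\noindent Apart from compactness, this is part of the standing assumption of \cite{Pat19}. We work with the centered components and their Moreau envelopes:
\[
\Phi(x;\xi)=F(x;\xi)-F(x^*;\xi)-\ip{g(\xi)}{x-x^*},\qquad
\Phi_\mu(x;\xi)=\min_z\;\Phi(z;\xi)+\frac1{2\mu}\norm{z-x}^2 .
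\]
Put $\Phi_\mu(x)=\E[\Phi_\mu(x;\xi)]$. Define $F_\mu(x;\xi)$ and $F_\mu(x)$ in the same way, and let $F^*_\mu=\inf F_\mu$.

We have $\Phi(x;\xi)\ge0$ and $\E[\Phi(x;\xi)]=F(x)-F^*$. Hence $\Phi(\cdot;\xi)$ vanishes almost surely on a countable dense subset of $X^*$, and then on all of $X^*$ by lower semicontinuity. In particular,
\begin{equation}\label{envelope_bound}
0\le\Phi_\mu(x;\xi)\le\frac1{2\mu}\dist^2_{X^*}(x).
\end{equation}
Write $g=g_\parallel+g_\perp$, where $g_\parallel$ is the projection of $g$ onto the span of $X^*-x^*$, and let $\mathcal S_\parallel=\E[\norm{g_\parallel(\xi)}^2]$.

\begin{remark}
The equality $\mathcal S_\parallel=0$ means that almost every component is constant on $X^*$. This holds when the minimizer is unique, and in the interpolation setting. It also holds for the models $F(x;\xi)=\phi(A_\xi x;\xi)$ of \cite{Pat19} with $\phi(\cdot;\xi)$ strongly convex, because $A_\xi x$ is then constant on $X^*$.
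\end{remark}

\section{Weak linear regularity and polyhedral complexity}

We use weak linear regularity in a centered form and for a single value of $\mu$.

\begin{assumption}\label{as_wlr}
There are $\sigma>0$, $\mu>0$ and $\beta\ge0$ such that
\[
\frac\sigma2\dist^2_{X^*}(x)\le\Phi_\mu(x)+\mu\beta\qquad\forall x\in\rset^n.
\]
\end{assumption}

\noindent Letting $\norm x\to\infty$ and using \eqref{envelope_bound} shows that $\sigma\mu\le1$. The number $1/(\sigma\mu)$ acts as a condition number.

\begin{lemma}\label{lem_classes}
Let Assumption \ref{as_basic} hold.

\noindent $(i)$ Suppose that $\frac{\sigma_{F,\mu}}2\dist^2_{X^*}\le F_\mu-F^*_\mu+\mu\beta_0$ for all $\mu>0$, which is the condition of \cite{Pat19}. Then Assumption \ref{as_wlr} holds for each $\mu>0$, with $\sigma=\sigma_{F,2\mu}$ and $\beta=2(\beta_0+\mathcal S)$.

\noindent $(ii)$ Suppose that the components have $L$-Lipschitz gradients and that $F-F^*\ge\frac{\sigma_F}2\dist^2_{X^*}$. Then Assumption \ref{as_wlr} holds with $\mu=\frac1{2L}$, $\sigma=\frac{\sigma_F}2$ and $\beta=0$.
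\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The next definition introduces the quantity on which all our results rest.

\begin{definition}
Let $K,Z\subset\rset^n$ be nonempty, compact and disjoint, with $K$ convex. An open half-space is \emph{admissible} if it does not meet $K$. The \emph{polyhedral complexity} $m(K,Z)$ is the least number of admissible half-spaces that cover $Z$. For a nonempty compact convex set $X$ and $0\le s<R$, we put
\[
m_X(s,R)=m\big(X+s\ball,\ \{x:\dist_X(x)=R\}\big).
\]
For $s\ge R$ we put $m_X(s,R)=\infty$.
\end{definition}

\noindent By separation and compactness, $m(K,Z)$ is finite. It is the least number of linear inequalities defining a polyhedron that contains $K$ and misses $Z$. In the case of $m_X(s,R)$, convexity forces this polyhedron to lie inside $\{\dist_X<R\}$.

When $m(K,Z)$ is large, one can select points of $Z$ at random so that each admissible half-space is usually avoided, and yet many independent selections share a point. All our lower bounds come from this fact.

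\begin{lemma}\label{lem_spikes}
Let $\eta\in(0,1/2]$, let $k\ge1$ be an integer, and suppose that $\ln m(K,Z)\ge Ck\ln(2n/\eta)$. Then there are a finite set $W\subseteq Z$ and a random subset $V\subseteq W$ such that:

\noindent $(a)$ $\Prob(V\cap H\neq\emptyset)\le\eta$ for every admissible half-space $H$;

\noindent $(b)$ $k$ independent copies of $V$ have a common point with probability at least $0.95$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Polyhedral complexity of some classes of sets}

\begin{lemma}\label{lem_examples}
Let $X\subset\rset^n$ be nonempty, compact and convex, with $\operatorname{diam}X\le1$, and let $0<s<R\le1$.

\noindent $(i)$ If $X$ contains a $d$-dimensional Euclidean ball of radius $r\ge0$, then $\ln m_X(s,R)\ge d(r+s)^2/8$. In particular, $\ln m_X(s,R)\ge ns^2/8$ for every $X$.

\noindent $(ii)$ Let $X=\{x:Ax\le b\}$, where $A$ has $k$ rows, and suppose that the Hoffman bound $\dist_X(x)\le h\norm{(Ax-b)_+}$ holds for all $x$. Put $\chi=h\norm A$. If $s\le R/(2\chi)$, then
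\[
\ln m_X(s,R)\le\big\lceil4k\chi^2s^2/R^2\big\rceil\ln(5k).
\]

\noindent $(iii)$ If $X$ has affine dimension $d$ and $s\le R/4$, then
\[
m_X(s,R)\le(17/R)^d+(10n)^{\lceil32ns^2/R^2\rceil}.
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\noindent Part $(ii)$ covers bounded optimal sets of linearly constrained regression. For a box one may take $k=2n$ and $\chi=\sqrt2$.

\section{Stochastic proximal point as a certificate}

We use SPP as a tool of proof. A run confined to a convex set $Q$ gives a lower bound on the sampled cost at all points of $Q$ at once, with no covering of $Q$.

\begin{flushleft}
\textbf{Projected SPP $(Q,\mu)$}: fix $x^1\in Q$ and, for $i=1,\dots,N$, compute\\
1. $y^i=\arg\min_z\;\Phi(z;\xi_i)+\frac1{2\mu}\norm{z-x^i}^2$\\
2. $x^{i+1}=\pi_Q(y^i)$.
\end{flushleft}

\begin{lemma}\label{lem_spp}
Let Assumption \ref{as_basic} hold, and let $Q$ be a compact convex set of diameter at most $\rho$. Let $\mu,t,\kappa>0$ be such that every $x\in Q$ satisfies $\Phi_\mu(x)\ge t$ and, almost surely, $\Phi_\mu(x;\xi)\le\kappa\,\Phi_\mu(x)$. Then, with probability at least $1-e^{-N/(4\kappa)}$,
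\[
\sum_{i=1}^N\Phi(z;\xi_i)\ge\frac{Nt}4-\frac{\rho^2}{2\mu}\qquad\forall z\in Q.
\]
\end{lemma}
\begin{proof}
We may assume that $Q\ne\emptyset$. The objective in step 1 is $\frac1\mu$-strongly convex and $\pi_Q$ is nonexpansive. So, for every $z\in Q$,
\[
\Phi(z;\xi_i)+\frac{\norm{z-x^i}^2}{2\mu}\ge\Phi_\mu(x^i;\xi_i)+\frac{\norm{z-y^i}^2}{2\mu}\ge\Phi_\mu(x^i;\xi_i)+\frac{\norm{z-x^{i+1}}^2}{2\mu}.
\]
Put $Y_i=\Phi_\mu(x^i;\xi_i)/(\kappa\Phi_\mu(x^i))$. Summing over $i$ gives
\begin{equation}\label{telescope}
\sum_{i=1}^N\Phi(z;\xi_i)\ge\kappa t\sum_{i=1}^NY_i-\frac{\rho^2}{2\mu}\qquad\forall z\in Q.
\end{equation}
The point $x^i$ depends only on $\xi_1,\dots,\xi_{i-1}$. Given these samples, $Y_i$ lies in $[0,1]$ and has mean $1/\kappa$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we obtain $\E[\exp(-\sum_iY_i)]\le e^{-N/(2\kappa)}$. By Markov's inequality, $\sum_iY_i\ge N/(4\kappa)$ with probability at least $1-e^{-N/(4\kappa)}$. It remains to substitute this in \eqref{telescope}.
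\end{proof}

\begin{corollary}\label{cor_spp}
Let Assumptions \ref{as_basic} and \ref{as_wlr} hold. Let $Q$ be a compact convex set of diameter at most $\rho$ on which $\dist_{X^*}\ge r>0$. If $\mu\beta\le\sigma r^2/4$ and $\sigma\mu Nr^2\ge16\rho^2$, then, with probability at least $1-e^{-\sigma\mu N/8}$,
\[
\sum_{i=1}^N\Phi(z;\xi_i)\ge\frac{\sigma Nr^2}{32}\qquad\forall z\in Q.
\]
\end{corollary}
\begin{proof}
On $Q$ we have $\Phi_\mu\ge\frac\sigma4\dist^2_{X^*}$. In view of \eqref{envelope_bound}, Lemma \ref{lem_spp} applies with $t=\sigma r^2/4$ and $\kappa=2/(\sigma\mu)$. Finally, $\rho^2/(2\mu)\le\sigma Nr^2/32$.
\end{proof}

\section{Sample complexity of SAA}

\subsection{Weakly linearly regular models}

We apply Corollary \ref{cor_spp} once for each facet, and twice more to control the noise.

\begin{theorem}\label{th_upper}
Let Assumptions \ref{as_basic} and \ref{as_wlr} hold. Let $0<s<R$, $\delta\in(0,1)$ and $\rho=\operatorname{diam}X^*+2R$. Suppose that
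\begin{gather}
s^2\ge C\left(\frac{\mu\beta}\sigma+\frac{\rho^2}{\sigma\mu N}+\frac{\mathcal S}{\sigma^2N\delta}+\frac R\sigma\sqrt{\frac{\mathcal S_\parallel}{N\delta}}\right),\label{cond_s}\\
N\ge\frac{24}{\sigma\mu}\ln\frac{6\,m_{X^*}(s,R)}\delta.\label{cond_N}
\end{gather}
Then, with probability at least $1-\delta$,
\begin{equation}\label{inherit}
F^N(x)\ge\min_{X^*}F^N+\frac{\sigma s^2}{100}\qquad\text{whenever }\dist_{X^*}(x)\ge R.
\end{equation}
On this event \eqref{saa} has an exact solution, and every $\tau$-solution with $\tau<\sigma s^2/100$ is at distance less than $R$ from $X^*$.
\end{theorem}

\begin{proof}
Put $m=m_{X^*}(s,R)$ and $U=X^*+R\ball$, so that $\operatorname{diam}U\le\rho$. Also put $r=s/4$ and $a=\sigma Nr/96$. By \eqref{cond_N} we have $N\ge2$, so the indices can be split into sets $I_1,I_2$ of size at least $N/3$. For $j=1,2$, define
\[
\Psi_j(z)=\sum_{i\in I_j}\Phi(z;\xi_i),\qquad w_j=\sum_{i\in I_j}g_\perp(\xi_i),\qquad w_0=\sum_{i=1}^Ng_\parallel(\xi_i).
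\]
For $C$ large, \eqref{cond_s} implies the two numerical conditions of Corollary \ref{cor_spp} for any distance at least $r$ and any sample size at least $N/3$.

\smallskip
\noindent\emph{Step 1: the facets.} Choose $m$ open half-spaces that miss $X^*+s\ball$ and cover $\{\dist_{X^*}=R\}$. For each such half-space $H$, we have $\dist_{X^*}\ge s$ on $\overline H\cap U$. Corollary \ref{cor_spp} and a union bound show that, outside an event of probability at most $me^{-\sigma\mu N/8}$,
\begin{equation}\label{step1}
\Psi_1(z)+\Psi_2(z)\ge\frac{\sigma Ns^2}{32}\qquad\text{whenever }\dist_{X^*}(z)=R.
\end{equation}

\noindent\emph{Step 2: the size of the noise.} We have $\E[\norm{w_1}^2+\norm{w_2}^2]\le N\mathcal S$ and $\E[\norm{w_0}^2]=N\mathcal S_\parallel$. By Markov's inequality and \eqref{cond_s}, outside an event of probability at most $\delta/2$,
\begin{equation}\label{step2}
\norm{w_1}\le\frac a2,\qquad\norm{w_2}\le\frac a2,\qquad R\norm{w_0}\le\frac{\sigma Ns^2}{512}.
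\end{equation}

\noindent\emph{Step 3: each half absorbs the noise of the other.} Condition on the samples in $I_1$ and suppose that $w_1\ne0$. The unit vector $u=-w_1/\norm{w_1}$ is orthogonal to $X^*-x^*$. Hence $\dist_{X^*}\ge r$ on
\[
Q=\{z\in U:\ip u{z-x^*}\ge r\}.
\]
Apply Corollary \ref{cor_spp} to the samples in $I_2$. Outside an event of probability at most $e^{-\sigma\mu N/24}$, it gives $\Psi_2\ge ar$ on $Q$.

Let $z\in U$ and $\lambda=\ip u{z-x^*}$. If $\lambda\ge r$, then $x^*+\frac r\lambda(z-x^*)\in Q$. Since $\Psi_2$ is convex and $\Psi_2(x^*)=0$, this yields $\Psi_2(z)\ge a\lambda$. So $\lambda\le r+\Psi_2(z)/a$ in all cases. Together with \eqref{step2}, we get
\begin{equation}\label{step3}
-\ip{w_1}{z-x^*}\le\frac{ar}2+\frac12\Psi_2(z)\qquad\forall z\in U.
\end{equation}
This is trivial if $w_1=0$. The same argument applies with the indices $1$ and $2$ exchanged.

\smallskip
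\noindent\emph{Step 4: conclusion.} By \eqref{cond_N}, the excluded events have total probability at most
\[
(m+2)e^{-\sigma\mu N/24}+\delta/2\le\delta.
\]
Assume that none of them occurs. Let $\dist_{X^*}(z)=R$ with $F^N(z)<\infty$, and put $y=\pi_{X^*}(z)$. The centered components vanish at $y$, and $w_1,w_2$ are orthogonal to $y-x^*$. Therefore \eqref{step1}--\eqref{step3} give
\begin{align*}
N\big(F^N(z)-F^N(y)\big)&=\Psi_1(z)+\Psi_2(z)+\ip{w_1+w_2}{z-x^*}+\ip{w_0}{z-y}\\
&\ge\frac12\big(\Psi_1(z)+\Psi_2(z)\big)-ar-R\norm{w_0}\\
&\ge\sigma Ns^2\Big(\frac1{64}-\frac1{1536}-\frac1{512}\Big)\ge\frac{\sigma Ns^2}{100}.
\end{align*}
This proves \eqref{inherit} at distance exactly $R$. If $\dist_{X^*}(x)>R$, the segment from $x$ to a minimizer $y_0$ of $F^N$ on $X^*$ contains a point $z$ at distance $R$. Since $F^N(z)>F^N(y_0)$, convexity gives $F^N(x)\ge F^N(z)$. The last assertions follow from \eqref{inherit} and lower semicontinuity.
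\end{proof}

\begin{remark}
Let \eqref{linreg} hold with $X$ nonempty and compact, and take $F(x;\xi)=\frac12\dist^2_{X_\xi}(x)$. By Lemma \ref{lem_classes}$(ii)$ and Theorem \ref{th_upper}, it is enough to draw
\[
N\ge\frac C{\sigma_X}\Big(\frac{\rho^2}{s^2}+\ln\frac{m_X(s,R)}\delta\Big)
\]
sets. With probability at least $1-\delta$, every $x$ with $\dist_X(x)\ge R$ then satisfies $\frac1N\sum_i\dist^2_{X_{\xi_i}}(x)\ge\sigma_Xs^2/100$.
\end{remark}

For smooth components, \eqref{cond_N} asks for about $(L/\sigma_F)\ln m$ samples. We now show that a requirement of this form is necessary for every set $X$. One extra variable carries the noise.

\begin{theorem}\label{th_lower}
Let $X\subset\rset^n$ be nonempty, compact and convex. Let $R>0$, $L\ge16\sigma_F>0$, $\mathcal S\ge0$, $\tau\ge0$ and $N\ge1$. Suppose that
\[
\ln m_X(s,R)\ge C\Big(1+\frac{\sigma_FN}L\Big)\ln2n,\qquad\text{where}\quad s=\frac16\left(\sqrt{\frac{\mathcal S}{\sigma_F^2N}}+\sqrt{\frac\tau{\sigma_F}}\right).
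\]
Then there is a model \eqref{problem} on $\rset^{n+1}$ with optimal set $X^*=\{0\}\times X$ such that:

\noindent $(i)$ the components are convex, have $L$-Lipschitz gradients and vanish on $X^*$, and their gradients have variance $\mathcal S$ on $X^*$;

\noindent $(ii)$ $F-F^*\ge\frac{\sigma_F}2\dist^2_{X^*}$ on $\rset^{n+1}$;

\noindent $(iii)$ with probability at least $1/4$, problem \eqref{saa} has a $\tau$-solution at distance at least $R$ from $X^*$.
\end{theorem}

\begin{proof}
If $s<R$, let $V$ be given by Lemma \ref{lem_spikes} for
\[
K=X+s\ball,\qquad Z=\{\dist_X=R\},\qquad\eta=\tfrac12,\qquad k=\lceil320\sigma_FN/L\rceil.
\]
If $s\ge R$, let $V=\emptyset$. Write $x=(x_0,y)\in\rset\times\rset^n$ and define the closed convex sets
\[
T=\{(x_0,y):\dist_X(y)\le x_0\},\qquad T_V=\overline{\operatorname{conv}}\big(T\cup(\{s\}\times V)\big).
\]
Let $\zeta$ be standard normal and let $\theta$ be Bernoulli with mean $p=16\sigma_F/L$, with $\zeta,\theta,V$ independent. For $\xi=(\zeta,\theta,V)$, put
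\[
F(x;\xi)=\frac{3\sigma_F}2x_0^2-\sqrt{\mathcal S}\,\zeta x_0+\theta\,\frac L4\dist^2_{T_V}(x).
\]
This function is convex, and its gradient is Lipschitz with constant $3\sigma_F+L/2\le L$. On $\{0\}\times X\subset T$ it vanishes and has gradient $(-\sqrt{\mathcal S}\zeta,0)$.

\smallskip
\noindent\emph{Growth.} Let $x\notin T$ and $\bar x=\pi_T(x)$. The open half-space $H=\{x':\ip{x-\bar x}{x'-\bar x}>0\}$ misses $T$, and $T\supset\{s\}\times(X+s\ball)$. Hence the slice $\{y:(s,y)\in H\}$ is either empty or an open half-space that misses $X+s\ball$. With probability at least $1/2$ it contains no point of $V$. In that case $T_V\cap H=\emptyset$, and so $\dist_{T_V}(x)=\dist_T(x)$. It follows that
\[
F(x)\ge\frac{3\sigma_F}2x_0^2+\frac{pL}8\dist_T^2(x)=\frac{\sigma_F}2\big(3x_0^2+4\dist_T^2(x)\big)\qquad\forall x\in\rset^{n+1}.
\]
The function $\dist_X(y)-x_0$ is $\sqrt2$-Lipschitz and nonpositive on $T$. Thus $\dist_X(y)\le|x_0|+\sqrt2\dist_T(x)$, which gives
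\[
x_0^2+\dist_X^2(y)\le3x_0^2+4\dist_T^2(x).
\]
This proves that $X^*=\{0\}\times X$, together with $(i)$ and $(ii)$.

\smallskip
\noindent\emph{Failure of SAA.} Let $\hat x_0=\frac{\sqrt{\mathcal S}}{3\sigma_FN}\sum_i\zeta_i$. Up to an additive constant,
\[
F^N(x)=\frac{3\sigma_F}2(x_0-\hat x_0)^2+\frac L{4N}\sum_{i:\,\theta_i=1}\dist^2_{T_{V_i}}(x).
\]
Put $\tilde x_0=\hat x_0+\frac16\sqrt{\tau/\sigma_F}$. Any point $(\tilde x_0,y)$ that lies in all the sets $T_{V_i}$ with $\theta_i=1$ is a $\tau$-solution. With probability at least $0.3$ we have $\sum_i\zeta_i\ge\sqrt N/2$, and then $\tilde x_0\ge s$. If $s\ge R$, any $y\in X$ proves $(iii)$.

Now let $s<R$. By Markov's inequality, at most $k$ of the $\theta_i$ equal one with probability at least $0.95$. Given this, Lemma \ref{lem_spikes}$(b)$ shows that with probability at least $0.95$ some $y\in Z$ lies in all the corresponding $V_i$. Each $T_V$ is closed and convex and contains a ray of direction $(1,0)$, so this is a recession direction of $T_V$. Hence $(s,y)\in T_{V_i}$ implies $(\tilde x_0,y)\in T_{V_i}$ whenever $\tilde x_0\ge s$. The point $(\tilde x_0,y)$ is at distance at least $R$ from $X^*$. By independence, all this occurs with probability at least $0.3\cdot0.95^2>1/4$.
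\end{proof}

For smooth models with $\mathcal S_\parallel=0$ and fixed $\delta$, the radii $s$ in the two theorems have the same order whenever the dimension-free term $L\rho^2/(\sigma_FN)$ does not dominate. Normalizing the constants gives a two-sided statement.

Let $\mathcal M(X)$ be the class of models on $\rset^{n+1}$ that satisfy Assumption \ref{as_basic} and the following conditions: $X^*=\{0\}\times X$; $\mathcal S\le1$; $F-F^*\ge\frac12\dist^2_{X^*}$; and the components have $16$-Lipschitz gradients and are constant on $X^*$. Let $N_X(R)$ be the least integer $N_0\ge1$ with this property: for all $N\ge N_0$ and all models in $\mathcal M(X)$, with probability at least $4/5$, problem \eqref{saa} has exact solutions and they are all at distance less than $R$ from $X^*$.

\begin{corollary}\label{cor_main}
For every nonempty compact convex $X\subset\rset^n$ with $\operatorname{diam}X\le1$, and every $R\in(0,1]$,
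\[
\frac{c\,P_X(R)}{\ln2n}\le N_X(R)\le C\,P_X(R/2),\qquad P_X(R)=\inf_{0<s<R}\Big\{\frac1{s^2}+\ln m_X(s,R)\Big\}.
\]
\end{corollary}
\begin{proof}
Let $0<s<R/2$. Taking the product of $[-s,s]$ with an optimal polyhedron for $X$ shows that $m_{\{0\}\times X}(s,R)\le m_X(s,R/2)+2$. By Lemma \ref{lem_classes}$(ii)$, Theorem \ref{th_upper} applies with $\sigma=1/2$, $\mu=1/32$, $\beta=\mathcal S_\parallel=0$, $\rho\le3$ and $\delta=1/5$. Its conditions hold once $N\ge C(s^{-2}+\ln m_X(s,R/2))$. This proves the upper bound.

Now let $1\le N\le cP_X(R)/\ln2n$ and $s=1/(6\sqrt N)$. For $c$ small,
\[
\ln m_X(s,R)\ge P_X(R)-36N\ge C(1+N)\ln2n.
\]
Theorem \ref{th_lower} with $\tau=0$, $\sigma_F=\mathcal S=1$ and $L=16$ then gives a model in $\mathcal M(X)$ on which SAA fails with probability at least $1/4$. Hence $N_X(R)>N$.
\end{proof}

\begin{remark}
Fix $R$ and ignore logarithmic factors. Lemma \ref{lem_examples}$(i)$ gives $P_X(R)\ge\sqrt{n/2}$ for every $X$. Taking $s$ of order $n^{-1/4}$ in parts $(ii)$ and $(iii)$, we obtain:
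\begin{itemize}
\item $N_X(R)$ is of order $\sqrt n+d$ for a $d$-dimensional ball of diameter one;
\item $N_X(R)$ is of order $\sqrt n$ for polytopes given by $\mathcal O(n)$ inequalities with $\chi=\mathcal O(1)$, such as the cube $[0,n^{-1/2}]^n$.
\end{itemize}
This cube and the $n$-dimensional ball have the same dimension and diameter, and both have metric entropy of order $n$ at small fixed scales. Their sample sizes nevertheless differ by a factor of about $\sqrt n$.
\end{remark}

\subsection{Lipschitz models without regularity}

Let $D\subset\rset^n$ be a nonempty compact convex set of diameter at most $\rho$. A \emph{$G$-Lipschitz model on $D$} has components $F(x;\xi)=f(x;\xi)+\mathbb I_D(x)$, where $f(\cdot;\xi)$ is convex and $G$-Lipschitz on $\rset^n$ and $f(x;\cdot)$ is integrable. No growth condition is imposed.

\begin{theorem}\label{th_lip_upper}
Consider a $G$-Lipschitz model on $D$. Let $t>0$, $\delta\in(0,1)$ and $K=\{x\in D:F(x)\le F^*+t\}$. Let $Z\subseteq D\setminus K$ be nonempty and compact. If
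\[
N\ge C\left(\frac{G\rho}t\ln\frac{2\,m(K,Z)}\delta+\frac{G^2\rho^2}{t^2}\ln\frac2\delta\right),
\]
then, with probability at least $1-\delta$, the set $Z$ contains no $(t/32)$-solution of \eqref{saa}.
\end{theorem}
\begin{proof}
Fix $x^*\in X^*$. For finite convex integrands, the subdifferential of the expectation equals the expectation of the subdifferentials \cite{RW82}. So there is a measurable $v(\xi)\in\partial f(x^*;\xi)$ such that $-\E[v]$ is normal to $D$ at $x^*$. Then Assumption \ref{as_basic} holds with $g=v-\E[v]$ and $\mathcal S\le G^2$, and $\Phi(\cdot;\xi)$ is $3G$-Lipschitz on $D$. With $\mu=t/(9G^2)$, this gives
\[
\Phi(x;\xi)-\frac t2\le\Phi_\mu(x;\xi)\le\Phi(x;\xi)\le3G\rho\qquad\forall x\in D.
\]
Cover $Z$ by $m(K,Z)$ admissible half-spaces. For each such $H$, we have $F-F^*\ge t$ on the closure $Q$ of $H\cap D$. Thus Lemma \ref{lem_spp} applies on $Q$, with $t/2$ in place of $t$ and $\kappa=6G\rho/t$. By a union bound, with probability at least $1-\delta/2$,
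\[
\frac1N\sum_{i=1}^N\Phi(z;\xi_i)\ge\frac t8-\frac{9G^2\rho^2}{2tN}\ge\frac t{16}\qquad\forall z\in Z.
\]
Let $\bar g=\frac1N\sum_ig(\xi_i)$. We have $\E[\norm{\bar g}]\le G/\sqrt N$, and replacing one sample changes $\norm{\bar g}$ by at most $2G/N$. The bounded differences inequality gives $\rho\norm{\bar g}\le t/64$ with probability at least $1-\delta/2$. On both events,
\[
F^N(z)-F^N(x^*)\ge\frac t{16}-\frac t{64}>\frac t{32}\qquad\forall z\in Z.\qedhere
\]
\end{proof}

\begin{remark}
Take $Z=\{x\in D:F(x)\ge F^*+\varepsilon\}$ and $t=\varepsilon/2$. Suppose that $F$ is within $\varepsilon/8$ on $D$ of a maximum of $k$ affine functions $\ell_j$. The sets $\{\ell_j>F^*+3\varepsilon/4\}$ miss $K$ and cover $Z$, so $m(K,Z)\le k$. For $G=\rho=1$ and fixed $\delta$, it is therefore enough to take $\mathcal O(\varepsilon^{-1}\ln k+\varepsilon^{-2})$ samples, in any dimension. Tangent planes on a net always give $k\le(C/\varepsilon)^n$, which recovers the Euclidean bound of \cite{CLY23}.
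\end{remark}

For the converse, fix any convex $G$-Lipschitz function $f:\rset^n\to\rset$ with $\min_Df=0$. For $0<t<\varepsilon\le\max_Df$, put
\[
m_f(t,\varepsilon)=m\big(\{x\in D:f(x)\le t\},\ \{x\in D:f(x)\ge\varepsilon\}\big).
\]

\begin{theorem}\label{th_lip_lower}
Let $\eta\in(0,1/2]$ and $N\ge 1$, and suppose that $\ln m_f(t,\varepsilon)\ge CN\ln(2n/\eta)$.

\noindent $(i)$ There is a $G$-Lipschitz model with $(1-\eta)f\le F\le f$ on $D$ for which, with probability at least $0.95$, problem \eqref{saa} has a $t$-solution $x$ with $f(x)\ge\varepsilon$. On this model, for any fixed starting point and stepsizes, the first $k$ steps of SPP coincide with those of the deterministic proximal point method for $f+\mathbb I_D$, with probability at least $1-k\eta$.

\noindent $(ii)$ There is a $G$-Lipschitz model with $(1-\eta)f\le F\le f+t$ on $D$ for which, with probability at least $0.95$, problem \eqref{saa} has an exact solution $x$ with $f(x)\ge\varepsilon$.

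\noindent $(iii)$ There are a simplex $\Delta$ and a $2G$-Lipschitz model on $D\times\Delta$, with $(1-\eta)f(x)\le F(x,a)\le f(x)+2t$, for which, with probability at least $0.95$, problem \eqref{saa} has a unique exact solution $(x,a)$, and $f(x)\ge\varepsilon$.
\end{theorem}
\begin{proof}
Let $V\subseteq W$ be given by Lemma \ref{lem_spikes}, for $N$ copies and for the two sets that define $m_f(t,\varepsilon)$. Put
\[
f_V(x)=\sup\big\{\ell(x):\ \ell\text{ affine},\ \norm{\nabla\ell}\le G,\ \ell\le f\text{ on }D,\ \ell\le t\text{ on }V\big\}.
\]
The zero function takes part in the supremum. Thus $f_V$ is finite, convex, $G$-Lipschitz and nonnegative. Moreover, $f_V\le f$ on $D$ and $f_V\le t$ on $V$.

Let $x\in D$, $v\in\partial f(x)$ and $\ell=f(x)+\ip v{\cdot-x}$. Since $\ell\le f$, the set $\{\ell>t\}$ is empty or an admissible half-space. With probability at least $1-\eta$ it misses $V$, and then $\ell$ takes part in the supremum. Consequently,
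\begin{equation}\label{agree}
\Prob\big(f_V(x)=f(x)\text{ and }v\in\partial f_V(x)\big)\ge1-\eta.
\end{equation}
Also, with probability at least $0.95$, the sampled sets $V_1,\dots,V_N$ have a common point $w$. Such a point satisfies $f(w)\ge\varepsilon$ and $f_{V_i}(w)\le t$ for all $i$.

$(i)$ Use the components $f_V$. The bounds on $F$ follow from \eqref{agree}, and $w$ is a $t$-solution because $F^N\ge0$. A deterministic proximal step from $x^j$ to $x^{j+1}$ is characterized by a vector $v\in\partial f(x^{j+1})$ such that $(x^j-x^{j+1})/\mu_j-v$ is normal to $D$ at $x^{j+1}$. By \eqref{agree}, with probability at least $1-\eta$ the same $v$ certifies the same step for $f_V$. A union bound over the $k$ steps completes the proof.

$(ii)$ Use the components $\max\{f_V,t\}$. All the sampled ones attain their least value $t$ at $w$.

$(iii)$ Let $\Delta$ be the probability simplex indexed by $W$, with vertices $e_w$. Choose distinct numbers $c_w\in[0,1/N)$ and use the components
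\[
\max\{f_V(x),t\}+\gamma\Big(\Big\lVert x-\sum_{w\in W}a_ww\Big\rVert+\sum_{w\in W\setminus V}a_w+\sum_{w\in W}c_wa_w\Big).
\]
Take $\gamma>0$ so small that the added term is $G$-Lipschitz and at most $t$ on $D\times\Delta$. In the sample average of the last two sums, the coefficient of $a_w$ is $c_w$ if $w$ is common to all the $V_i$, and at least $1/N$ otherwise. So this linear part is minimized over $\Delta$ only at $e_w$, where $w$ is the common point with the least $c_w$. Each of the three parts of $F^N$ is minimal at $(w,e_w)$, and this is the only point with that property.
\end{proof}

Let $G=\rho=1$. Define $N_f(t,\varepsilon)$ as the least integer $N_0\ge1$ with this property: for all $N\ge N_0$ and all $1$-Lipschitz models on $D$ with $\sup_D|F-f|\le t$, with probability at least $4/5$, every exact solution $x$ of \eqref{saa} has $f(x)<\varepsilon$.

\begin{corollary}\label{cor_lip}
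Let $\operatorname{diam}D\le1$, and let $f$ be convex and $1$-Lipschitz with $\min_Df=0$. For $0<3t<\varepsilon\le\max_Df$,
\[
\frac{c\,\ln m_f(t,\varepsilon)}{\ln(2n/t)}\le N_f(t,\varepsilon)\le C\Big(\frac{\ln m_f(3t,\varepsilon)}t+\frac1{t^2}\Big).
\]
\end{corollary}
\begin{proof}
We have $0\le f\le1$ on $D$, so $t<1/3$. Theorem \ref{th_lip_lower}$(ii)$ with $\eta=t$ gives the lower bound. If $|F-f|\le t$ on $D$, then $\{x\in D:F(x)\le F^*+t\}\subseteq\{x\in D:f(x)\le3t\}$. The upper bound follows from Theorem \ref{th_lip_upper} with $Z=\{x\in D:f(x)\ge\varepsilon\}$.
\end{proof}

\begin{remark}
Some gaps remain. We do not know whether the logarithm in Corollary \ref{cor_main} can be removed, and the two sides of Corollary \ref{cor_lip} differ in their dependence on $t$. Theorem \ref{th_upper} allows $\beta>0$ and $\mathcal S_\parallel>0$, but we do not claim that it is sharp in these cases. Finally, the lower bounds exhibit one bad solution among possibly many. The exception is Theorem \ref{th_lip_lower}$(iii)$, which pays for uniqueness with a possibly exponential number of extra variables.
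\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_classes}]
$(i)$ For every $z$ we have $-\ip{g(\xi)}{z-x}+\frac1{4\mu}\norm{z-x}^2\ge-\mu\norm{g(\xi)}^2$. Therefore
\[
\Phi_\mu(x;\xi)\ge F_{2\mu}(x;\xi)-F(x^*;\xi)-\ip{g(\xi)}{x-x^*}-\mu\norm{g(\xi)}^2,
\]
and so $\Phi_\mu(x)\ge F_{2\mu}(x)-F^*-\mu\mathcal S$. The subgradient inequality at $x^*$ gives
\[
F_{2\mu}(x;\xi)\ge F(x^*;\xi)+\ip{g(\xi)}{x-x^*}-\mu\norm{g(\xi)}^2,
\]
and so $F^*_{2\mu}\ge F^*-\mu\mathcal S$. Using the hypothesis at $2\mu$, we conclude that
\[
\Phi_\mu(x)\ge F_{2\mu}(x)-F^*_{2\mu}-2\mu\mathcal S\ge\frac{\sigma_{F,2\mu}}2\dist^2_{X^*}(x)-2\mu(\beta_0+\mathcal S).
\]

$(ii)$ The function $\Phi(\cdot;\xi)$ is nonnegative with an $L$-Lipschitz gradient, so $\norm{\nabla\Phi(x;\xi)}^2\le2L\,\Phi(x;\xi)$. By convexity,
\[
\Phi_\mu(x;\xi)\ge\Phi(x;\xi)-\frac\mu2\norm{\nabla\Phi(x;\xi)}^2\ge(1-\mu L)\,\Phi(x;\xi).
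\]
Take $\mu=1/(2L)$ and pass to expectations.
\end{proof}

The next proof uses the $\epsilon$-net theorem \cite{HW87}, in the form of \cite[Theorem 10.2.4]{Mat02}. Consider a probability measure on a finite set and a family of subsets of VC dimension at most $d$, where $d\ge2$. For $\epsilon\in(0,1/2]$, there is a set of at most $C(d/\epsilon)\ln(1/\epsilon)$ elements that meets every member of the family of measure at least $\epsilon$. Let $C_0$ be an absolute constant such that this bound is smaller than $C_0n/\epsilon^2$ when $d=n+1$.

\begin{proof}[Proof of Lemma \ref{lem_spikes}]
Put $m=m(K,Z)$, $\epsilon=(C_0n/m)^{1/2}$ and $M=\lfloor\epsilon^{-1/2}\rfloor$. For $C$ large, the hypothesis gives $\epsilon\le1/2$.

\smallskip
\noindent\emph{Step 1: there is a probability measure $\nu$ on $Z$ with $\nu(H)\le\epsilon$ for every admissible $H$.} Suppose not. For open $H$, the set $\{\nu:\nu(H)>\epsilon\}$ is weakly open. The probability measures on $Z$ form a weakly compact set. Hence there are admissible half-spaces $H_1,\dots,H_J$ such that every $\nu$ gives mass more than $\epsilon$ to one of them.

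The points of $Z$ have finitely many membership patterns in $H_1,\dots,H_J$. By the minimax theorem for matrix games, there is a probability measure on $\{1,\dots,J\}$ under which every set $\{j:z\in H_j\}$, $z\in Z$, has mass at least $\epsilon$. Write $H_j=\{z:\ip{u_j}z>b_j\}$. The functions $j\mapsto\ip{u_j}z-b_j$ lie in a linear space of dimension at most $n+1$, so their positivity sets have VC dimension at most $n+1$. The $\epsilon$-net theorem now gives fewer than $C_0n/\epsilon^2=m$ admissible half-spaces that cover $Z$. This contradicts the definition of $m$.

\smallskip
\noindent\emph{Step 2: there are $z_1,\dots,z_M\in Z$ such that each admissible half-space contains $z_j$ for at most $2n+2$ indices $j$.} Draw the $z_j$ independently from $\nu$. Suppose that $2n+3$ of them lie in one admissible half-space. Their convex hull $E$ misses $K$, so the point $v$ of least norm in $E-K$ is nonzero. It satisfies $\ip v{z-x}\ge\norm v^2$ for all $z\in E$ and $x\in K$. Hence all $2n+3$ points lie in the admissible half-space
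\[
H_v=\Big\{z:\ip vz>\max_{x\in K}\ip vx\Big\}.
\]
By Carath\'eodory's theorem, $v\in E'-K$, where $E'$ is the hull of some $n+1$ of the points. Then $v$ is also the point of least norm in $E'-K$, so $H_v$ is determined by these $n+1$ points.

For a fixed choice of indices, and given these $n+1$ points, the other $n+2$ fall in $H_v$ with probability at most $\epsilon^{n+2}$. So the claim fails with probability at most $M^{2n+3}\epsilon^{n+2}\le\epsilon^{1/2}<1$, and suitable points exist.

\smallskip
\noindent\emph{Step 3: the random set.} Let $W=\{z_1,\dots,z_M\}$. Select each index independently with probability $\alpha=\eta/(2n+2)$, and let $V$ consist of the selected points. Property $(a)$ follows from Step 2 and a union bound. A given index is selected in $k$ independent copies with probability $\alpha^k$. So the copies have a common point with probability at least $1-\exp(-M\alpha^k)$. Finally,
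\[
\ln(M\alpha^k)\ge\frac14\ln\frac m{C_0n}-\ln2-k\ln\frac{2n+2}\eta\ge\ln3
\]
for $C$ large, and $1-e^{-3}>0.95$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_examples}]
We use the volume bound: every subset of the unit sphere of $\rset^d$ contains an $\omega$-net of itself with at most $(1+2/\omega)^d$ points.

$(i)$ Work in the affine span of the ball, and consider the concentric sphere of radius $2$. On this sphere $\dist_X\ge1\ge R$, so it is covered by the $m_X(s,R)$ half-spaces of an optimal family. Each of them misses the concentric ball of radius $r+s$. For a unit vector $u$, the cap $\{\ip u\cdot>\omega\}$ of the unit sphere of $\rset^d$ has normalized measure at most $e^{-d\omega^2/2}$ \cite[Lemma 2.2]{Bal97}. So each half-space covers a fraction at most $e^{-d(r+s)^2/8}$ of our sphere. The particular case follows by running the argument in $\rset^n$ with $r=0$.

$(ii)$ Let $q=\lceil4k\chi^2s^2/R^2\rceil$, so that $q\le k$. For each nonempty set $J$ of at most $q$ rows, take a $\frac12$-net of the nonnegative unit vectors supported in $J$. This gives at most $(5k)^q$ vectors $\lambda$. Each set
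\[
H_\lambda=\{x:\ip\lambda{Ax-b}>s\norm A\}
\]
is empty or an open half-space, and it misses $X+s\ball$.

Let $\dist_X(z)=R$ and $e=(Az-b)_+$, so that $\norm e\ge R/h$. Let $J$ index the $q$ largest positive entries of $e$, or all of them if there are fewer. The restriction $e_J$ satisfies $\norm{e_J}\ge\sqrt{q/k}\,\norm e\ge2s\norm A$. Choose $\lambda$ in the net for $J$ within $\frac12$ of $e_J/\norm{e_J}$. Then
\[
\ip\lambda{Az-b}=\ip\lambda{e_J}\ge\tfrac78\norm{e_J}>s\norm A,
\]
so $z\in H_\lambda$.

$(iii)$ After a translation, $X$ lies in a $d$-dimensional subspace $E$. Let $\dist_X(z)=R$ and write $z=z'+z''$ with $z'\in E$ and $z''\in E^\perp$. Then $\norm{z''}\ge R/\sqrt2$ or $\dist_X(z')\ge R/\sqrt2$.

For the first case, apply $(ii)$ to the box $\{0\}\subset E^\perp$ with radius $R/\sqrt2$. It gives at most $(10n)^{\lceil32ns^2/R^2\rceil}$ half-spaces of $E^\perp$ that miss $s\ball$ and cover all such $z''$. Their preimages under the orthogonal projection onto $E^\perp$ miss $X+s\ball$.

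For the second case, consider $\psi(u)=\min_{x\in X}\ip u{z'-x}$ on the unit sphere of $E$. This function is $2$-Lipschitz and its maximum is $\dist_X(z')$. Fix an $\frac R8$-net of that sphere with at most $(17/R)^d$ points. Some point $u$ of the net has $\psi(u)\ge R/\sqrt2-R/4>s$. Hence $z$ lies in the admissible half-space $\{y:\ip uy>\max_{x\in X}\ip ux+s\}$.
\end{proof}

\end{document}
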